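# A Scaling Proof for the Minimum Probability of Lifetime Drawdown under Constant Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with an independent exponential lifetime consumes at a constant rate $c$ and trades in a Black-Scholes market with a positive interest rate $r$ and a positive risk premium. She minimizes the probability that, before she dies, her wealth falls to a fraction $\alpha\in(0,1)$ of its running maximum. Angoshtari, Bayraktar, and Young (2016a) solved this problem under a hypothesis on the integral curves of a singular differential equation. We give a shorter proof that needs no such hypothesis. When maximum wealth is below $c/r$, the minimum probability is a ratio of two values of one function, rescaled by a factor that depends only on maximum wealth. We construct that factor with two elementary barriers, and we construct the optimally controlled wealth from a reflected Brownian motion.

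**Keywords:** Optimal investment, lifetime drawdown, running maximum, scaling.

## 1. Introduction

An investor who measures losses from her best past position has a reason not to set a new record, because a new record raises the level below which she counts herself as having lost. If she consumes at a constant rate $c$, she also has a reason to set one, because interest alone covers her consumption once wealth reaches $c/r$. Angoshtari, Bayraktar, and Young (2016a), hereafter ABY, found that a critical level $m^*$ separates the two effects. If maximum wealth is at most $m^*$, it is optimal to keep that maximum fixed. If it lies between $m^*$ and $c/r$, it is optimal to let it grow.

The main result of ABY is their Theorem 5.10, which incorporates their Theorem 5.6. Its proof uses two free-boundary problems, a controller-stopper game, and the phase portrait of a differential equation with two singular points. It also assumes that two integral curves with prescribed behavior exist (their Proposition 5.4), which they support numerically. We know of no other proof.

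We prove the theorem without that assumption. Our starting point is that the Hamilton-Jacobi-Bellman (HJB) equation is unchanged if one rescales either the unknown function or the distance from wealth to $c/r$. Consequently, rescalings of the solution that ABY use below $m^*$ also serve above $m^*$, and only the scale remains to be found. The scale solves a differential equation whose right side has one sign on a triangle, and $m^*$ is the point at which the solution meets the edge of the triangle. The inequality needed below $m^*$, which takes up most of Appendix C of ABY, follows at once from the monotonicity of an elasticity. No game and no analysis of singular points are needed.

Several ingredients come from earlier work. The verification argument adapts Theorem 3.1 of ABY, and the function $F$ below is their fixed-maximum solution, normalized. Young (2004) solved the problem with a fixed ruin level. Under proportional consumption, Chen et al. (2015) found that it is optimal to keep the maximum fixed. Under the same consumption rule, Angoshtari et al. (2015) used scaling in the ratio of wealth to its maximum to minimize time spent in drawdown. Sekine and Wunsch (2026) write the value of a benchmark-relative drawdown problem as a ratio of two values of one function with increasing logarithmic derivative. Selecting a special solution of a first-order equation is familiar in problems with a running maximum (Peskir, 1998), and our barrier argument is the antifunnel argument of Hubbard and West (1991). The proofs use no result of these papers.

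Section 2 states the problem, and Section 3 gives the verification theorem. Section 4 records the known case of a fixed drawdown level. Section 5 proves the main theorem and restates it in the dual variables of ABY. Section 6 concludes, and the Appendix carries out the change of variables.

## 2. Financial market and probability of lifetime drawdown

The riskless rate is $r>0$. The risky asset has drift $\mu>r$ and volatility $\sigma>0$, and it is driven by a standard Brownian motion $B$ on a filtered probability space. The individual consumes at rate $c>0$ and holds the amount $\pi_t$ in the risky asset. A strategy is *admissible* if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$. Wealth and maximum wealth satisfy

$$
dW_t=\big(rW_t+(\mu-r)\pi_t-c\big)\,dt+\sigma\pi_t\,dB_t,\qquad M_t=\max\Big(m,\ \sup_{s\le t}W_s\Big),
\tag{2.1}
$$

with $W_0=w\le m$ and $m>0$.

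For $\alpha\in[0,1)$, let $\tau_\alpha=\inf\{t\ge0:W_t\le\alpha M_t\}$. The time of death $\tau_d$ is exponential with rate $\lambda>0$ and is independent of the filtration. The minimum probability of lifetime drawdown is

$$
\phi(w,m)=\inf_\pi\mathbf P(\tau_\alpha<\tau_d)=\inf_\pi\mathbf E\big[e^{-\lambda\tau_\alpha}\big].
$$

Write $b=c/r$ for the *safe level*. If $w\le\alpha m$, then $\phi=1$. If $w>\alpha m$ and $w\ge b$, then the strategy $\pi\equiv0$ gives $\phi=0$.

Set $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$. The polynomial $\delta s^2+(\delta+\lambda-r)s-r$ equals $-r$ at $s=0$ and $-\lambda$ at $s=-1$. Its roots are therefore $p$ and $-q$, in which

$$
p>0,\qquad q>1,\qquad \delta pq=r,\qquad \delta(p+1)(q-1)=\lambda.
\tag{2.2}
$$

Let $\gamma=1+1/p$. In the notation of ABY, $B_1=1+p$ and $B_2=1-q$.

## 3. Verification theorem

For $\beta\in\mathbf R$, let

$$
\mathcal L^\beta h=\big(rw+(\mu-r)\beta-c\big)h_w+\tfrac12\sigma^2\beta^2h_{ww}-\lambda h.
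$$

If $h_{ww}>0$, then

$$
\min_\beta\mathcal L^\beta h=-r(b-w)h_w-\delta\,\frac{h_w^2}{h_{ww}}-\lambda h,
\quad\text{attained at}\quad \beta=-\frac{\theta}{\sigma}\,\frac{h_w}{h_{ww}}.
\tag{3.1}
$$

The next theorem allows $h_{ww}$ to be unbounded near $w=m$.

**Theorem 3.1.** *Let $m^*\in(0,b)$, and let $h\ge0$ be a function on $\{(w,m):w\le m,\ 0<m<b\}$ with the following properties.*

*(i) $h$ and $h_w$ are continuous, $h_{ww}$ is continuous for $w<m$, and $h_m$ is continuous on each of $\{m\le m^*\}$ and $\{m\ge m^*\}$, with one-sided derivatives at $m^*$.*

*(ii) $\mathcal L^\beta h\ge0$ for $w<m$ and all $\beta$.*

*(iii) $h_m(m,m)\ge0$ for $m\ne m^*$.*

*(iv) $h(\alpha m,m)=1$, and $h(m,m)\to0$ as $m\to b$.*

*Then $h(w,m)\le\phi(w,m)$ for $\alpha m\le w\le m<b$.*

*Proof.* Fix an admissible strategy and a level $n\in(m,b)$. For $j>0$, let $\tau$ be the smallest of $\tau_\alpha$, the time $j$, the time at which $W$ reaches $n$, and the time at which $\int_0^t\pi_s^2\,ds$ reaches $j$. Up to time $\tau$, the pair $(W,M)$ stays in a compact subset of the domain of $h$ that does not depend on $j$.

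For $\varepsilon>0$, put $h^\varepsilon(w,m)=h(w-\varepsilon,m)$. By (ii), $\mathcal L^\beta h^\varepsilon\ge r\varepsilon h^\varepsilon_w$ for $w\le m$. Apply Itô's formula to $e^{-\lambda t}h^\varepsilon(W_t,M_t)$, separately before and after the first time that $M\ge m^*$. The stochastic integral has mean zero, and $M$ increases only when $W=M$. Hence

$$
\mathbf E\big[e^{-\lambda\tau}h^\varepsilon(W_\tau,M_\tau)\big]\ge h^\varepsilon(w,m)+\mathbf E\int_0^\tau e^{-\lambda t}\big[r\varepsilon h^\varepsilon_w(W_t,M_t)\,dt+h^\varepsilon_m(M_t,M_t)\,dM_t\big].
$$

Let $\varepsilon\to0$. Bounded convergence, (i), and (iii) give $h(w,m)\le\mathbf E[e^{-\lambda\tau}h(W_\tau,M_\tau)]$. Letting $j\to\infty$ gives

$$
h(w,m)\le\mathbf E\big[e^{-\lambda\tau_\alpha}\big]+h(n,n).
$$

Finally, let $n\to b$. $\square$

**Corollary 3.2.** *Suppose, in addition, that under some admissible strategy started from $(w,m)$, the maximum stays below $b$ and $e^{-\lambda t}h(W_t,M_t)$ is a local martingale. Then that strategy is optimal, and $\phi(w,m)=h(w,m)$.*

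*Proof.* A non-negative local martingale is a supermartingale. Because $h(\alpha m,m)=1$, optional stopping gives $\mathbf E[e^{-\lambda\tau_\alpha}]\le h(w,m)$. $\square$

## 4. Minimum probability of drawdown when $m\ge c/r$ or $\alpha=0$

The following result is due to Young (2004) and appears as Theorem 4.1 and Remark 2.2 of ABY. We include it for completeness.

**Theorem 4.1.** *If $m\ge b$ or $\alpha=0$, then, for $\alpha m\le w\le m$ with $w<b$,*

$$
\phi(w,m)=\left(\frac{b-w}{b-\alpha m}\right)^\gamma,
$$

*and $\pi_t=(\theta/\sigma)\,p\,(b-W_t)$ is optimal.*

*Proof.* The drawdown level does not move while $W<b$. Regard the displayed expression as a function $h$ of $w$ alone. By (2.2) and (3.1), $\min_\beta\mathcal L^\beta h=0$, and the stated strategy attains the minimum. The proof of Theorem 3.1, with $\varepsilon=0$, $n\in(w,b)$, and no $dM$ term, gives $h\le\phi$. Under the stated strategy, $b-W$ is a geometric Brownian motion and $e^{-\lambda t}h(W_t)$ is a positive local martingale. Equality follows as in Corollary 3.2. $\square$

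## 5. Minimum probability of drawdown when $0<m<c/r$

From now on, $\alpha\in(0,1)$. Section 5.1 produces a solution of the HJB equation for each choice of scale, Section 5.2 chooses the scale, and Section 5.3 proves optimality. Section 5.4 gives the dual form of the result.

### 5.1 A family of solutions of the HJB equation

For $\xi\ge0$, define

$$
U(\xi)=\frac{qe^{p\xi}+pe^{-q\xi}}{p+q},\qquad
V(\xi)=\frac{pq}{p+q}\left(\frac{e^{(p+1)\xi}}{p+1}+\frac{e^{(1-q)\xi}}{q-1}\right).
$$

We have $U(0)=1$, $U'(0)=0$, and $0<U'\le pU$ on $(0,\infty)$, and $U$ maps $[0,\infty)$ onto $[1,\infty)$. Comparing coefficients with the help of (2.2) gives

$$
V'=e^\xi U',\qquad \lambda V=e^\xi(rU-\delta U'),\qquad \delta U''+(\delta+\lambda-r)U'=rU.
\tag{5.1}
$$

Let $F=V\circ U^{-1}$, and let $\kappa(u)=uF'(u)/F(u)$ be its elasticity.

**Lemma 5.1.** *The function $F$ is positive and $C^1$ on $[1,\infty)$. On $(1,\infty)$, it is smooth, $F''>0$, and*

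$$
\lambda F=ruF'-\delta\,(F')^2/F''.
\tag{5.2}
$$

*The elasticity $\kappa$ increases strictly from $\kappa(1)=\lambda/r$ to $\gamma$, and $\gamma-\kappa(u)\le K/u$ for some constant $K>0$.*

*Proof.* At $u=U(\xi)$, the first identity in (5.1) gives $F'=e^\xi$ and $F''=e^\xi/U'(\xi)$. The second identity then gives (5.2) and $\kappa(1)=\lambda/r$. Moreover,

$$
\gamma-\kappa(U(\xi))=\gamma-\frac{e^\xi U(\xi)}{V(\xi)}=\frac{1/p+1/q}{1+\frac{q-1}{p+1}\,e^{(p+q)\xi}}.
$$

This decreases strictly to $0$. It is at most a constant times $1/U(\xi)$ because $U(\xi)\le e^{p\xi}$. $\square$

Given a *scale* $\ell(m)\in(0,b-m]$, define, for $w\le m$,

$$
h(w,m)=\frac{F\big((b-w)/\ell(m)\big)}{F\big((b-\alpha m)/\ell(m)\big)}
=\exp\left(-\int_{b-w}^{b-\alpha m}\kappa\Big(\frac{s}{\ell(m)}\Big)\frac{ds}{s}\right).
\tag{5.3}
$$

By (3.1) and (5.2), $\min_\beta\mathcal L^\beta h=0$ wherever $b-w>\ell(m)$, with minimizer

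$$
\pi^*(w,m)=\frac{\theta}{\sigma}\,\ell(m)\,U'\big(\xi(w,m)\big),
\qquad\text{in which}\quad \xi(w,m)=U^{-1}\Big(\frac{b-w}{\ell(m)}\Big).
\tag{5.4}
$$

Thus, $b-\ell(m)$ is the wealth at which the holding in the risky asset would vanish. Also, $h(\alpha m,m)=1$, and $\kappa\ge\lambda/r$ gives

$$
h(m,m)\le\left(\frac{b-m}{b-\alpha m}\right)^{\lambda/r}.
$$

Conditions (ii) and (iv) of Theorem 3.1 therefore hold for every scale.

To examine condition (iii), write

$$
u=\frac{b-m}{\ell},\qquad v=\frac{b-\alpha m}{\ell},\qquad
G(m,\ell)=\frac{\alpha}{v\,\big(1-\kappa(u)/\kappa(v)\big)},
\tag{5.5}
$$

and note that $1\le u<v$. Wherever $\ell$ is differentiable, logarithmic differentiation of the ratio in (5.3) gives

$$
\frac{h_m(m,m)}{h(m,m)}=\big(\kappa(v)-\kappa(u)\big)\frac{\ell'}{\ell}+\frac{\alpha\kappa(v)}{b-\alpha m}
=\frac{\kappa(v)-\kappa(u)}{\ell}\,\big(\ell'+G(m,\ell)\big).
\tag{5.6}
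$$

So condition (iii) says that $\ell'\ge-G(m,\ell)$.

### 5.2 The scale and the critical high-water mark

**Proposition 5.2.** *There exist $m^*\in(0,b)$ and a continuous function $\ell$ on $(0,b)$, of class $C^1$ on $[m^*,b)$, such that*

*(i) $0<\ell(m)<b-m$ and $\ell'(m)=-G(m,\ell(m))$ for $m^*<m<b$;*

*(ii) $\ell(m)=b-m$ and $G(m,b-m)\ge1$ for $0<m\le m^*$.*

*Proof.* The function $G$ is positive and smooth on the open triangle $\mathcal T=\{0<m<b,\ 0<\ell<b-m\}$. It is continuous up to the edge $\{\ell=b-m,\ 0<m<b\}$.

*Step 1: a solution near $b$.* By Lemma 5.1, $\kappa(v)-\kappa(u)\le K/u$, so

$$
G(m,\ell)\ge\frac{\alpha\lambda}{rK}\,\frac uv\ge3\varepsilon(b-m),\qquad\text{in which}\quad\varepsilon=\frac{\alpha\lambda}{3rKb}.
$$

Along the line $\ell=(b-m)/2$, we have $u=2$ and $v\to\infty$ as $m\to b$, so $G\to0$. Put $\ell_-=\varepsilon(b-m)^2$ and $\ell_+=(b-m)/2$. Then, on some interval $[m_0,b)$ with $m_0>0$,

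$$
\ell_-<\ell_+,\qquad -G(m,\ell_-)<\ell_-',\qquad -G(m,\ell_+)>\ell_+'.
$$

Hence a solution of $\ell'=-G$ that lies between these barriers at $n\in(m_0,b)$ remains between them when continued leftward to $m_0$. The values at $m_0$ of all such solutions form a non-empty compact set, and these sets decrease as $n$ increases. A point common to all of them is the initial value of a solution that stays in $\mathcal T$ on $[m_0,b)$.

Continue this solution leftward in $\mathcal T$ to its maximal interval $(m^*,b)$, with $m^*\ge0$. Because $\ell$ is decreasing, the limit $\ell(m^*+)$ exists and lies in $(0,b-m^*]$.

*Step 2: $m^*>0$.* Suppose that $m^*=0$. Let $g(m)=-\ln h(m,m)$ and $k=\kappa\big(b/\ell(0+)\big)/b>0$. At $w=m$, the integral in (5.3) runs over an interval of length $(1-\alpha)m$. Thus

$$
g(m)/m\to(1-\alpha)k\qquad\text{as } m\to0.
$$

On the other hand, $h_m(m,m)=0$ by (5.6), so

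$$
g'(m)=-\frac{h_w(m,m)}{h(m,m)}=\frac{\kappa(u)}{b-m}\to k.
$$

Since $g(0+)=0$, this implies $g(m)/m\to k$, which contradicts $\alpha>0$.

*Step 3: the edge.* Because $m^*>0$, maximality forces $\ell(m^*+)=b-m^*$. By continuity of $G$, the solution is $C^1$ on $[m^*,b)$. It lies below $b-m$ to the right of $m^*$, so

$$
G(m^*,b-m^*)=-\ell'(m^*+)\ge1.
$$

On the edge, $u=1$, while $v=(b-\alpha m)/(b-m)$ increases with $m$. Since $\kappa$ is increasing, (5.5) shows that $G(m,b-m)$ decreases with $m$. Hence $G(m,b-m)\ge1$ on $(0,m^*]$, and we set $\ell(m)=b-m$ there. $\square$

### 5.3 The minimum probability and the optimal investment strategy

**Theorem 5.3.** *Let $\alpha\in(0,1)$, and let $m^*$ and $\ell$ be as in Proposition 5.2. For $0<m<b$ and $\alpha m\le w\le m$,*

$$
\phi(w,m)=\frac{F\big((b-w)/\ell(m)\big)}{F\big((b-\alpha m)/\ell(m)\big)}.
$$

*With the feedback $\pi_t=\pi^*(W_t,M_t)$ from (5.4), equation (2.1) has a strong solution whose strategy is admissible and optimal. This solution behaves as follows.*

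*(i) If $m\le m^*$, then $\pi^*(m,m)=0$ and $M_t=m$ for all $t$.*

*(ii) If $m>m^*$, then $\pi^*(m,m)>0$ and $M_t<b$ for all $t$. If also $w>\alpha m$, then $M$ reaches any given level in $(m,b)$ before drawdown with positive probability.*

*Proof.* Let $h$ be given by (5.3). Condition (i) of Theorem 3.1 follows from Lemma 5.1 and the regularity of $\ell$. Condition (iii) follows from (5.6) and Proposition 5.2. We checked (ii) and (iv) in Section 5.1. It remains to construct the process required by Corollary 3.2.

Write $\zeta(m)=\xi(m,m)$ and $a=\lambda-r-\delta$, and define

$$
Z_t=\xi(w,m)-\zeta(m)+at-\theta B_t,\qquad L_t=\max\Big(0,\ -\min_{s\le t}Z_s\Big),\qquad R_t=Z_t+L_t.
$$

This is Skorokhod's reflection (Karatzas and Shreve, 1991, Lemma 3.6.14): $R\ge0$, and $L$ is continuous, non-decreasing, zero at time $0$, and increases only when $R=0$.

If $m\le m^*$, let $\chi\equiv m$. If $m>m^*$, let $\chi$ solve

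$$
\chi'=\ell(\chi)\,U'(\zeta(\chi)),\qquad\chi(0)=m.
\tag{5.7}
$$

On $(m^*,b)$, the right side is smooth, positive, and at most $p(b-\chi)$. Therefore, $\chi$ exists on $[0,\infty)$ and increases to $b$ without reaching it. Equation (5.7) also holds when $m\le m^*$, because then $\zeta(m)=0$. In both cases, set

$$
M_t=\chi(L_t),\qquad W_t=b-\ell(M_t)\,U\big(\zeta(M_t)+R_t\big).
\tag{5.8}
$$

Since $\ell(m)U(\zeta(m))=b-m$, we have $W\le M$, with equality exactly when $R=0$. As $M$ increases only at such times, it is the running maximum in (2.1). Also, $W_0=w$.

Apply Itô's formula to (5.8). The terms in $dM$ and $dL$ are carried by $\{R=0\}$. There, by $\ell(m)U(\zeta(m))=b-m$ and (5.7), their sum is

$$
dM_t-\ell(M_t)U'(\zeta(M_t))\,dL_t=0.
$$

By (5.1), $\delta U''+aU'=rU-2\delta U'$. With $U$ and $U'$ evaluated at $\zeta(M_t)+R_t=\xi(W_t,M_t)$, we obtain

$$
dW_t=\ell(M_t)\big[(2\delta U'-rU)\,dt+\theta U'\,dB_t\big].
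$$

This is (2.1) with $\pi_t=\pi^*(W_t,M_t)$. The strategy is continuous and adapted, so it is admissible.

Next, we check that $e^{-\lambda t}h(W_t,M_t)$ is a local martingale. If $m>m^*$, then $h$ is smooth along the path, $\mathcal L^{\pi^*}h=0$, and $h_m(M_t,M_t)=0$, so Itô's formula gives the claim. If $m\le m^*$, then $h(W_t,m)$ is a constant multiple of $V(R_t)$. The claim then follows from $V'(0)=0$ and $\delta V''+aV'=\lambda V$, both of which come from (5.1). Corollary 3.2 now gives $\phi=h$ and optimality.

Only the last assertion of (ii) is left. Drawdown occurs when $R_t$ reaches $\rho(M_t)$, in which $\rho(s)=\xi(\alpha s,s)-\zeta(s)$ is positive and continuous, and $R_0<\rho(m)$. Fix $n\in(m,b)$. For every $\varepsilon>0$, with positive probability, $Z_t$ stays within $\varepsilon$ of $R_0-t$ up to time $R_0+\chi^{-1}(n)+1$. On that event and up to that time, $R\le R_0+\varepsilon$ until its first zero, and $R\le2\varepsilon$ afterward. For small $\varepsilon$, it follows that $L$ passes $\chi^{-1}(n)$ before drawdown. $\square$

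**Remark 5.4.** The pair $(m^*,\ell)$ in Proposition 5.2 is unique. Any such pair gives $h=\phi$, and the integral in (5.3) shows that $h(m,m)$ is strictly increasing in $\ell(m)$.

### 5.4 The dual form of the solution

Theorem 5.3 solves the control problem. We now express it in the variables of ABY. Given $m\in(0,b)$ and $z\in(0,1)$, define $C_1$, $C_2$, and $\bar y$ by

$$
C_1+C_2=b-\alpha m,\qquad C_1z^p+C_2z^{-q}=b-m,\qquad \frac1{\bar y}=\frac{p\,C_1}{p+1}+\frac{q\,C_2}{q-1}.
\tag{5.9}
$$

When the last expression is positive, put

$$
f(y,m)=by-\bar y\left[\frac{C_1}{1+p}\Big(\frac y{\bar y}\Big)^{1+p}+\frac{C_2}{1-q}\Big(\frac y{\bar y}\Big)^{1-q}\right],\qquad z\bar y\le y\le\bar y.
\tag{5.10}
$$

Define $x(m)>1$ by $U(\ln x(m))=(b-\alpha m)/(b-m)$. The function $\hat\phi$ given in Proposition 5.8 of ABY is $f$ with $z=1/x(m)$. Their function $\tilde\phi$ is $f$ with $z=z(m)$, in which $z$ solves

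$$
\frac{z'}{z}=\frac{\alpha N-\Delta}{P}-\frac{\alpha S}{Q},\qquad z(b-)=0.
\tag{5.11}
$$

Here,

$$
\Delta=z^{-q}-z^p,\qquad S=pz^{-q}+qz^p,\qquad T=pz^p+qz^{-q},\qquad N=(p+q)z^{p-q},
$$

$$
P=(b-\alpha m)N-(b-m)T,\qquad Q=(b-\alpha m)S-(b-m)(p+q).
$$

Indeed, the identity $ST-(p+q)N=pq\Delta^2$ turns the differential equation in (5.11) into

$$
z'=\frac{z\Delta\,\big[(b-m)(p+q-\alpha S+\alpha pq\Delta)-(1-\alpha)bS\big]}{PQ},
$$

which is equation (5.3) of ABY with the coefficients of their Appendix A.

**Corollary 5.5.** *Let $\alpha\in(0,1)$, and let $\eta(m)=F'(u)/F'(v)$, with $u$ and $v$ evaluated at $\ell=\ell(m)$.*

*(i) Take $z=\eta(m)$ in (5.9) and (5.10). For $0<m<b$ and $\alpha m\le w\le m$,*

$$
\phi(w,m)=\max_y\big(f(y,m)-wy\big),
$$

*and $\pi^*(w,m)=-(\theta/\sigma)\,yf_{yy}(y,m)$ at the maximizing $y$.*

*(ii) The function $\eta$ is continuous and equals $1/x$ on $(0,m^*]$. On $(m^*,b)$, it satisfies $1/x<\eta<1$ and solves (5.11).*

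*(iii) If $z$ solves (5.11) on an interval $(m_1,b)$ with $1/x<z<1$, then $m_1\ge m^*$ and $z=\eta$ on that interval.*

*Proof.* See the Appendix. $\square$

Thus, the solution $z$ required by ABY always exists, is unique, and meets the curve $1/x$ at our $m^*$. The minimum probability is the Legendre transform of $\hat\phi$ for $m\le m^*$ and of $\tilde\phi$ for $m^*\le m<b$. With Theorem 4.1 for the endpoint $m=b$, these are the conclusions of their Theorems 5.6 and 5.10.

## 6. Summary and conclusions

For every $\alpha\in(0,1)$, $\mu>r>0$, and $\sigma,c,\lambda>0$, we obtained the minimum probability of lifetime drawdown found by ABY, without their hypothesis on integral curves. For $m<c/r$, one rule describes the optimal strategy: the individual invests as though her wealth had to stay below the ceiling $c/r-\ell(m)$.

- If $m\le m^*$, the ceiling is her current maximum, and she never exceeds it.
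- If $m^*<m<c/r$, the ceiling lies strictly between her maximum and the safe level, and it rises whenever she sets a new record.

We did not revisit the controller-stopper interpretation of $\hat\phi$ or the comparative statics in Section 5.3 of ABY, since neither is needed to determine the minimum probability.

## Appendix: Proof of Corollary 5.5

Write $\underline y=z\bar y$. For a function of the form (5.10), the equations (5.9) say exactly that

$$
f_y(\bar y,m)=\alpha m,\qquad f_y(\underline y,m)=m,\qquad f(\bar y,m)=1+\alpha m\bar y.
\tag{A.1}
$$

Solving for $C_1$ and $C_2$ gives

$$
-\underline y\,f_{yy}(\underline y,m)=P/\Delta,\qquad -\bar y\,f_{yy}(\bar y,m)=Q/\Delta.
\tag{A.2}
$$

The weighted arithmetic-geometric mean inequality gives $S\ge p+q$, so $Q>0$. Since $T/N=U(-\ln z)$, we have $P>0$ if and only if $z>1/x(m)$. In that case, $f_{yy}<0$ on all of $[\underline y,\bar y]$, because $y^{1+q}f_{yy}$ is monotone in $y$.

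**Lemma A.1.** *Let $z(m)$ be $C^1$ on an interval, with $1/x<z<1$ and $0<\bar y<\infty$. Then $z$ satisfies the differential equation in (5.11) if and only if $f_m(\underline y,m)=0$.*

*Proof.* The function $f_m$ is a linear combination of $y^{1+p}$ and $y^{1-q}$. Differentiating the last condition in (A.1) gives $f_m(\bar y,m)=\alpha\bar y$. Define $\nu$ by $f_m(\underline y,m)=\nu\underline y$. These two values determine

$$
f_m(y,m)=\frac y\Delta\Big[(\alpha z^{-q}-\nu)(y/\bar y)^p-(\alpha z^p-\nu)(y/\bar y)^{-q}\Big].
$$

Differentiate the first two conditions in (A.1), and use (A.2), to get

$$
\frac{\bar y'}{\bar y}=\frac{\alpha S-\nu(p+q)}{Q},\qquad
\frac{\underline y'}{\underline y}=\frac{\alpha N-\Delta+\nu(\Delta-T)}{P}.
$$

The second expression minus the first is $z'/z$. It differs from the right side of (5.11) by $\nu/(PQ)$ times

$$
(\Delta-T)Q+(p+q)P=\Delta^2\big[pC_1-qC_2-pq(C_1+C_2)\big]=-\frac{(p+1)(q-1)\Delta^2}{\bar y},
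$$

which is not zero. $\square$

*Proof of (i).* Fix $m$, and let $y=-h_w=e^{\xi}/(\ell F(v))$, with $\xi=\xi(w,m)$. The ratio of the values of $y$ at $w=m$ and $w=\alpha m$ is $\eta(m)$. We have $b-w=\ell U(\xi)$ and $h=V(\xi)/F(v)$. Therefore, $h+wy$, as a function of $y$, has the form (5.10). Its derivative is $w$, so it satisfies (A.1) with $z=\eta(m)$ and hence equals $f$. Since $w$ decreases with $y$, the function $f$ is concave, and its Legendre transform is $h=\phi$. Finally, $-yf_{yy}=\ell U'(\xi)$, which gives the formula for $\pi^*$.

*Proof of (ii).* The function $\eta(m)=\exp\big(\xi(m,m)-\xi(\alpha m,m)\big)$ is continuous and less than $1$. It equals $1/x(m)$ when $\ell(m)=b-m$. For $m>m^*$, we have $P/\Delta=\ell U'(\zeta)>0$, so $\eta>1/x$. The envelope identity gives $f_m(\underline y,m)=h_m(m,m)=0$, so Lemma A.1 applies. Finally, $U'\le pU$ implies

$$
\eta^p\le\frac uv=\frac{b-m}{b-\alpha m}\to0\qquad\text{as } m\to b.
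$$

*Proof of (iii).* Let $z$ be such a solution. As $m\to b$, (5.9) gives

$$
C_1\to(1-\alpha)b,\qquad C_2z^{-q}\to0,\qquad \bar y\to\frac{\gamma}{(1-\alpha)b}>0.
$$

For $m$ near $b$, the corresponding $f$ is therefore defined and has $f_{yy}<0$. Its Legendre transform $\psi$ is smooth, with $\psi_w=-y$ and $\psi_{ww}=-1/f_{yy}$ at $w=f_y$. Every function of the form (5.10) satisfies

$$
\delta y^2f_{yy}-(r-\lambda)yf_y-\lambda f+cy=0,
$$

so $\min_\beta\mathcal L^\beta\psi=0$ by (3.1). Also, $\psi(\alpha m,m)=1$ by (A.1), $\psi_m(m,m)=0$ by Lemma A.1, and

$$
\psi(m,m)=\underline y\left(\frac{p}{p+1}C_1z^p+\frac{q}{q-1}C_2z^{-q}\right)\to0.
$$

Let $D=\psi-h$. At a positive interior maximum of $D(\cdot,m)$, we would have $0\le\mathcal L^{\pi^*}D\le-\lambda D<0$, which is impossible. Exchanging $\psi$ and $h$ rules out a negative interior minimum. Since $D(\alpha m,m)=0$, the function $D(\cdot,m)^2$ attains its maximum at $w=m$. Together with $D_m(m,m)=0$, this gives

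$$
\frac{d}{dm}D(m,m)^2=2D(m,m)\,D_w(m,m)\ge0.
$$

Because $D(m,m)\to0$ as $m\to b$, it follows that $D(\cdot,m)\equiv0$ for $m$ near $b$. For such $m$,

$$
z(m)=\frac{\psi_w(m,m)}{\psi_w(\alpha m,m)}=\eta(m).
$$

The right side of (5.11) is smooth on $\{1/x<z<1\}$, so local uniqueness extends this equality to $(\max(m_1,m^*),b)$. If $m_1<m^*$, continuity would give $z(m^*)=1/x(m^*)$, contrary to assumption. $\square$
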